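# The Exact Cost of Monitoring Conformal Good–Turing Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Good–Turing p-values test how often the label of a test point occurs in an exchangeable sample of fixed size. This paper asks which frequency hypotheses can be monitored as the sample grows, and at exactly what cost. We show there are three cases. The hypothesis that the label has been seen *at least* $k$ times can be monitored for free. For the hypothesis that it has been seen *at most* $k$ times, which includes the case of a new label, monitoring at level $u$ from sample size $m$ onward has worst-case error
$$u+(0.5607\ldots+o(1))\sqrt{u(1-u)/m}.$$
For every other nontrivial frequency hypothesis, the excess error does not vanish. The constant is the value of the Brownian Chow–Robbins game, and it is attained by populations whose Zipf tail reproduces that game's optimal stopping boundary. We also find the exact cost of monitoring from the first observation with a pseudo-count, and extend the upper bounds to all prediction sets that grow with the data.

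**Keywords:** Chow–Robbins Game; Conformal Prediction; Good–Turing Estimator; Optional Stopping; Species Problem.

## 1 Introduction

### 1.1 Background and Motivation

An open-set classifier must allow for labels that are absent from its data. Xie, Zhou, Liang, Favaro and Sesia [1] handle this with p-values for the hypothesis that the test label has appeared exactly $k$ times. For $k=0$, their feature-blind p-value is $(M_1+1)/(n+1)$, where $M_1$ counts the labels seen once among $n$ observations. This is a slightly inflated Good–Turing estimate [2]. When it is small, the "joker" standing for all new labels can be left out of the prediction set.

This guarantee treats $n$ as fixed. Yet a natural response to a large p-value is to label more data and look again. In ecology, sampling until the Good–Turing estimate reaches a target is an established design [3]. It is therefore useful to know how much error such monitoring adds, and which populations make it largest.

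### 1.2 Preview of Contributions and Paper Outline

First, in Section 2, we extend the p-values of [1] to arbitrary sets of frequencies. In Section 3 we classify all these hypotheses according to whether monitoring costs nothing, a vanishing amount, or a constant amount.

Second, we determine the vanishing cost exactly, to leading order. This is our main result. Although the analyst follows a fixed rule, an unfavorable population can make that rule behave like an optimal player of the Chow–Robbins game [4]. No exchangeable distribution can do worse.

Third, in Section 4, we extend the upper bounds to monotone prediction rules and derive the smallest asymptotic corrections of the level. All proofs are in Appendix A1.

### 1.3 Related Work

For independent data, the deviation bound of [7] and a union bound over sample sizes give an excess error of order $\sqrt{\log m/m}$ for the test of a new label. Other stopping rules for species sampling target sampling costs [8] or the largest unseen probability [9]. Leave-one-out estimates for general set-valued rules are analyzed at fixed sample sizes in [10].

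Time-uniform guarantees have been developed for conformal prediction [11], conformal risk control [12] and Monte Carlo tests [13]. Our statistics differ in that a new observation can change the status of earlier ones, for example by turning a singleton into a repeated label. We also seek the exact worst case, rather than a sufficient correction.

Several tools are classical. The Brownian Chow–Robbins game was solved by Shepp [5] and Walker [6]. We use mixtures of exponential martingales as in [14], the martingales for sampling without replacement from [15], and a backward stopping argument familiar from multiple testing [16]. The new ingredients are the reduction of exchangeable monitoring to a stopping game and the population that attains its value.

## 2 Preliminaries

### 2.1 Setup and Problem Statement

Let $Z_i=(X_i,Y_i)$, for $0\le i\le L$, be exchangeable, with $L$ finite or infinite. Here $Z_0$ is the test point, and $Z_1,Z_2,\ldots$ are observed in turn. Labels are real numbers used only as names. Let $N_n(y)$ count the occurrences of $y$ in $Y_1,\ldots,Y_n$, and let $M_{k,n}$ count the labels occurring there exactly $k\ge1$ times.

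For $A\subseteq\mathbb N_0=\{0,1,\ldots\}$, consider the random hypothesis $H_A(n):N_n(Y_0)\in A$, and define
$$\psi_A(n)=\frac1{n+1}\Big(\sum_{j\in A}(j+1)M_{j+1,n}+\max_k\big\{1+k\,\mathbb I[k-1\notin A]\big\}\Big).\tag{1}$$
The maximum is over those $k\in A$ with $k=0$ or $M_{k,n}>0$, and is zero if there are none.

To see that this is a valid p-value, let $R_A(n)$ count the indices $i\in\{0,\ldots,n\}$ for which the number of *other* indices in this set with label $Y_i$ lies in $A$. If $N_n(Y_0)=k\in A$, then $R_A(n)$ is the bracket in (1), evaluated at this $k$. Hence $R_A(n)\le(n+1)\psi_A(n)$ on $H_A(n)$. Moreover, for any event $E$ invariant under permutations of $Z_0,\ldots,Z_n$,
$$\mathbb P[H_A(n),E]=\mathbb E\Big[\frac{R_A(n)}{n+1};E\Big].\tag{2}$$
Taking $E=\{R_A(n)\le u(n+1)\}$ gives $\mathbb P[\psi_A(n)\le u,H_A(n)]\le u$.

For $A=\{k\}$, formula (1) recovers the p-value of [1] whenever the hypothesis is possible. Two other useful cases are
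$$\psi_{\{0,\ldots,k\}}(n)=\frac{1+\sum_{j=1}^{k+1}jM_{j,n}}{n+1},\qquad \psi_{\{1,2,\ldots\}}(n)=\frac{n-M_{1,n}+1+\mathbb I[M_{1,n}>0]}{n+1}.$$
The second tests whether the label was previously seen, without the combination weights used in [1].

We study the probability of ever rejecting a true hypothesis. Given a level $u\in(0,1)$, a starting size $m\ge1$ and a pseudo-count $b\ge0$, define
$$\operatorname{err}_{m,b}(A,u)=\sup\,\mathbb P\Big[\exists\, n\in[m,L]:\ \psi_A(n)+\frac b{n+1}\le u,\ H_A(n)\Big],\tag{3}$$
where the supremum is over all horizons and exchangeable distributions. Throughout, $v=u(1-u)$.

If $A=\{0,\ldots,k\}$, the hypothesis can only change from true to false, so the event in (3) is an error at the first rejection. For independent data and $k=0$, its probability is the expected missing mass when sampling stops, counted as zero if sampling never stops.

### 2.2 The Chow–Robbins Game

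In the Chow–Robbins game, a player watches a random walk and stops so as to maximize its expected average step. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $a=0.8399\ldots$ be the positive root of $(1-a^2)\Phi(a)=a\varphi(a)$. Define
$$\kappa=1-a^2=0.2945\ldots,\qquad \gamma=2\varphi(a)=0.5607\ldots,$$
$$G(x,s)=\int_0^\infty e^{\theta x-\theta^2s/2}\,d\theta,\qquad V(x)=(x-a)^++\kappa\,G(x\wedge a,1).$$
For a Brownian motion with $B_1=x$, the largest value of $\mathbb E[B_\sigma/\sigma]$ over stopping times $\sigma\ge1$ is $V(x)$. It is attained by stopping when $B_s$ first exceeds $a\sqrt s$ [5, 6]. For a standard normal $\xi$, we have $\mathbb E[V(\xi)]=\gamma$. Lemma A1 verifies the facts about this game that our proofs use.

## 3 Monitoring Hypotheses about Label Frequencies

### 3.1 Monitoring After an Initial Sample

Our first result covers every frequency hypothesis.

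**Theorem 1.** *Fix $u\in(0,1)$ and a nonempty proper subset $A$ of $\mathbb N_0$.*

*(i) If $A=\{k,k+1,\ldots\}$, then $\operatorname{err}_{m,0}(A,u)=u$ for every $m$.*

*(ii) If $A=\{0,\ldots,k\}$, then, as $m\to\infty$,*
$$\operatorname{err}_{m,0}(A,u)=u+(\gamma+o(1))\sqrt{\frac{u(1-u)}m}.$$

*(iii) In all other cases, $\inf_m\operatorname{err}_{m,0}(A,u)>u$. If $A$ is finite and $0\notin A$, then $\operatorname{err}_{m,0}(A,u)=1$ for every $m$.*

Thus the two complementary hypotheses used in open-set classification behave differently. "Previously seen" can be monitored for free, while "new" has a cost. That cost involves no iterated logarithm, although the horizon is unlimited, and its leading term does not depend on $k$.

Part (iii) applies to each exact-frequency hypothesis with $k\ge1$. It concerns the chance of being wrong at some point during monitoring, which in this case need not be the first rejection.

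### 3.2 Monitoring from the First Observation

Instead of waiting for an initial sample, one can discourage early rejections with a pseudo-count. The same game determines the cost.

**Theorem 2.** *Fix $u\in(0,1)$ and $A=\{0,\ldots,k\}$. As $b\to\infty$,*
$$\operatorname{err}_{1,b}(A,u)=u+(\kappa+o(1))\frac{u(1-u)}b.$$
*This expansion and that of Theorem 1(ii) are uniform over $u$ in compact subsets of $(0,1)$. Both remain true if (3) is restricted to independent and identically distributed data.*

### 3.3 A Least Favorable Population

The following heuristic explains why a stopping game appears. Take $k=0$, and suppose a fraction $u$ of the population consists of labels that never repeat. Let $S_n$ count these in the sample, and let $h(n)$ be the expected unseen mass of the other labels. Those labels contribute about $nh(n)$ singletons, so rejection occurs roughly when
$$un-S_n\ge nh(n).$$
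At that time $\tau$, the excess missing mass is about $h(\tau)\approx(u\tau-S_\tau)/\tau$. This is the Chow–Robbins payoff, and the population supplies the stopping boundary $nh(n)$. A Zipf tail with exponent two produces the optimal square-root boundary.

Formally, fix $k$ and let $\zeta=v\{a\,k!/\Gamma(k+3/2)\}^2$. For large $m$, let $P_m$ consist of:

- a non-atomic part of mass $u$;
- one atom of mass $\zeta/j^2$ for each integer $j\in[m^{1/4},m^{3/4}]$;
- $\lceil m^{3/4}\rceil$ atoms of mass $(\log m)/(4m)$ each;
- one atom with the remaining mass, which is $1-u-o(1)$.

The third component makes $h$ fall steeply just after time $m$. It collects the payoff when the walk starts above the boundary.

**Proposition 1.** *Let $A=\{0,\ldots,k\}$, and let $Y_0,Y_1,\ldots$ be independent with law $P_m$. If $m\to\infty$ and $b/\sqrt{vm}\to\beta\in[0,\infty)$, then the probability in (3) is at least*
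$$u+\big(\mathbb E[V(\xi-\beta)]+o(1)\big)\sqrt{v/m}.$$

## 4 Open-Set Prediction with a Data-Dependent Sample Size

### 4.1 Monotone Prediction Rules

Our upper bounds use only one property of rare labels: a label that is rare in a sample is rare in each subsample. Call a measurable function $r(z;\mathcal D)\in\{0,1\}$, of a point $z$ and a finite multiset $\mathcal D$, a *monotone rule* if adding points to $\mathcal D$ never increases it. Define the hypothesis $H_r(n):r(Z_0;\{Z_1,\ldots,Z_n\})=1$ and the leave-one-out p-value
$$\psi_r(n)=\frac{1+\sum_{i=1}^n r(Z_i;\{Z_j\}_{j\in[n]\setminus\{i\}})}{n+1},\qquad [n]=\{1,\ldots,n\}.$$
If $r$ indicates that the label of $z$ occurs at most $k$ times in $\mathcal D$, then $\psi_r=\psi_{\{0,\ldots,k\}}$.

**Theorem 3.** *Uniformly over all monotone rules, horizons and exchangeable distributions, and over $u$ in compact subsets of $(0,1)$,*
$$\mathbb P[\exists\,n\ge m:\ \psi_r(n)\le u,\ H_r(n)]\le u+(\gamma+o(1))\sqrt{v/m}\qquad(m\to\infty),\tag{4}$$
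$$\mathbb P\Big[\exists\,n\ge1:\ \psi_r(n)+\frac b{n+1}\le u,\ H_r(n)\Big]\le u+(\kappa+o(1))\frac vb\qquad(b\to\infty).\tag{5}$$

To leading order, species sampling is therefore least favorable among all monotone rules.

**Example 1 (Threshold Matching).** Let $\hat C(x;\mathcal D)$ contain the labels of all points of $\mathcal D$ within a fixed distance of $x$, in a fixed embedding. Then $r((x,y);\mathcal D)=\mathbb I[y\notin\hat C(x;\mathcal D)]$ is monotone. Suppose a gallery of at least $m$ points is enlarged until $\psi_r(n)\le u$. Then (4) bounds the probability that enrollment stops and the resulting set misses the test label. New labels count as misses, and no data are held out.

### 4.2 Correcting the Significance Level

The matching bounds identify the smallest constants that restore a target level $\alpha\in(0,1)$.

**Corollary 1.** *Let $A=\{0,\ldots,k\}$ and $u=\alpha-c\sqrt{\alpha(1-\alpha)/m}$. For all large $m$, $\operatorname{err}_{m,0}(A,u)$ is below $\alpha$ if $c>\gamma$, and above $\alpha$ if $c<\gamma$. The same holds for $\operatorname{err}_{1,b}(A,u)$ and large $b$, with $u=\alpha-c\,\alpha(1-\alpha)/b$ and $\kappa$ in place of $\gamma$.*

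*Remark 1.* These corrections do not fade as monitoring continues, and this is unavoidable. Suppose we reject when $\psi_A(n)\le u_n$, where $u_n\to\alpha$. Choose $n_0>k+1$ with $1/(n_0+1)\le u_{n_0}$, and sample independently from a population with non-atomic mass $w<\alpha$ and two equal atoms. Since $\psi_A(n)\to w$, the test errs almost surely when $Y_0$ comes from the non-atomic part. It also errs if $Y_1,\ldots,Y_{n_0}$ equal the first atom and $Y_0$ equals the second. The error is thus at least $w+\{(1-\alpha)/2\}^{n_0+1}$, which exceeds $\alpha$ for $w$ near $\alpha$.

## 5 Discussion

Monotonicity decides whether a frequency hypothesis can be monitored. When a vanishing cost arises, the Chow–Robbins game gives its exact size.

A limitation is that the constants are asymptotic. The remainders are uniform over distributions, but we have not made them explicit, so Corollary 1 does not certify a particular finite $m$.

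Two questions remain open. If monitoring must end by a fixed multiple of $m$, our upper bound still holds but our construction no longer matches it. Also, the feature-ranked p-values of [1] do not come from a monotone rule, and would need a separate analysis.

## A1 Mathematical Proofs

In the asymptotic arguments, $u$ may vary along the sequence, provided it converges in $(0,1)$. This gives the stated uniformity in $u$. We use three published facts.

- **(F1)** If $X$ is hypergeometric with $t$ draws, then $\mathbb E[e^{\delta X}]\le\exp\{(e^\delta-1)\mathbb E[X]\}$ and $\mathbb P[\mathbb E[X]-X\ge x]\le e^{-2x^2/t}$, for $\delta,x>0$ [17].
- **(F2)** Standardized hypergeometric variables are asymptotically standard normal whenever their variance diverges [18].
- **(F3)** Nonincreasing functions of two distinct multinomial counts have nonpositive covariance [19].

### A1.1 The Chow–Robbins Game

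**Lemma A1.** *(a) For $s>0$, $x/s\le\kappa G(x,s)$, with equality at $x=a\sqrt s$.*

*(b) If $B$ is a Brownian motion with $B_1=x$ and $\sigma=\inf\{s\ge1:B_s>a\sqrt s\}$, then $\mathbb E[B_\sigma/\sigma]=V(x)$.*

*(c) $\mathbb E[V(\xi)]=\gamma$, and $\liminf_{\beta\to\infty}\beta\,\mathbb E[V(\xi-\beta)]\ge\kappa$.*

*Proof.* (a) We have $G(x,s)=s^{-1/2}G(x/\sqrt s,1)$ and $G(z,1)=\Phi(z)/\varphi(z)$. For $z>0$, the derivative of $z\varphi(z)/\Phi(z)$ has the sign of $(1-z^2)\Phi(z)-z\varphi(z)$. The latter function has derivative $-2z\Phi(z)<0$ and vanishes at $a$. So $z/G(z,1)$ is maximized at $a$, where it equals $\kappa$.

(b) If $x>a$, then $\sigma=1$ and $V(x)=x$. Otherwise, $\sigma$ is finite by the law of the iterated logarithm, and $B_\sigma=a\sqrt\sigma$. For $\theta>0$, the martingale $e^{\theta B_s-\theta^2s/2}$ is bounded by $e^{a^2/2}$ on $[1,\sigma]$. Optional stopping and integration over $\theta$ give $\mathbb E[G(B_\sigma,\sigma)]=G(x,1)$. Now use the equality in (a).

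(c) Since $\kappa\Phi(a)=a\varphi(a)$,
$$\mathbb E[V(\xi)]=\int_a^\infty x\varphi(x)\,dx+\kappa\int_{-\infty}^a\Phi(x)\,dx=\varphi(a)+\kappa\{a\Phi(a)+\varphi(a)\}=2\varphi(a).$$
Finally, $\beta G(x-\beta,1)\to1$ for each $x$, and Fatou's lemma applies. □

### A1.2 A Least Favorable Population

*Proof of Proposition 1.* Let $p_j$ denote the masses of all the atoms of $P_m$, and $N_{j,n}$ their counts in $Y_1,\ldots,Y_n$. Let $S_n$ count the non-atomic observations, and put
$$Q_n=\sum_jN_{j,n}\mathbb I[N_{j,n}\le k+1],\qquad \Delta_n=\sum_jp_j\mathbb I[N_{j,n}\le k],\qquad h(n)=\mathbb E[\Delta_n].$$
Then $\psi_A(n)=(1+S_n+Q_n)/(n+1)$, the sequence $\Delta_n$ is nonincreasing, and $\mathbb E[Q_n]=nh(n-1)$.

Let $\tau\ge m$ be the first rejection time. For fixed $m$, the sequence $Q_n$ is bounded and $\limsup_n(un-S_n)=\infty$ almost surely, so $\tau$ is finite. Since $Y_0$ is independent of the sample, the error probability is exactly $u+\mathbb E[\Delta_\tau]$.

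*Step 1: the mean curve.* We will use the bound
$$(n+1)\,p\,\mathbb P[\mathrm{Bin}(n,p)\le k]\le k+1,\tag{A1}$$
which holds because the left side equals $\mathbb E[X;X\le k+1]$ for $X\sim\mathrm{Bin}(n+1,p)$.

Fix $s>1$ and let $n=\lfloor sm\rfloor$. The Zipf atoms contribute to $\sqrt m\,h(n)$ a Riemann sum in $z=j/\sqrt m$. By (A1), its integrand is at most $\min\{\zeta/z^2,k+1\}$. By dominated convergence, the sum tends to
$$\int_0^\infty\frac{\zeta}{z^2}\,\mathbb P[\mathrm{Poi}(s\zeta/z^2)\le k]\,dz=\sqrt{\frac\zeta s}\int_0^\infty\frac{\mathbb P[\mathrm{Poi}(x)\le k]}{2\sqrt x}\,dx=\sqrt{\frac\zeta s}\,\frac{\Gamma(k+3/2)}{k!}=a\sqrt{\frac vs}.$$
The equal atoms contribute $O(m^{-(1+s)/4}\log^{k+1}m)$ to $h(n)$, but at least $(1/4+o(1))m^{-1/2}\log m$ to $h(m)$. The last atom contributes an exponentially small amount. Hence
$$\sqrt{m/v}\;h(m)\to\infty,\qquad \sqrt{m/v}\;h(\lfloor sm\rfloor)\to a/\sqrt s\quad(s>1).$$

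For $y>0$, let $n(y)$ be the first $n\ge m$ with $h(n)\le y\sqrt{v/m}$. By monotonicity,
$$n(y)/m\to s(y):=\max\{1,a^2/y^2\}.$$
By (A1), $h(n-1)-h(n)=\sum_jp_j^2\,\mathbb P[N_{j,n-1}=k]\le(k+1)/n$. So both $h(n(y))$ and $h(n(y)-1)$ equal $y\sqrt{v/m}+O(1/m)$.

*Step 2: concentration.* The atoms other than the last have total mass $o(1)$. Thus (F3) and (A1) give $\operatorname{Var}(\Delta_n)\le\sum_jp_j^2\,\mathbb P[N_{j,n}\le k]=o(1/m)$ for $n\ge m$. Also,
$$N\,\mathbb I[N\le k+1]=(k+1)\mathbb I[N\le k+1]-(k+1-N)^+$$
is a difference of bounded nonincreasing functions. There are $O(m^{3/4})$ atoms, so (F3) gives $\operatorname{Var}(Q_n)=O(m^{3/4})$. Therefore, in probability,
$$\sqrt{m/v}\;\Delta_{n(y)}\to y,\qquad Q_{n(y)}/\sqrt{vm}\to y\,s(y).$$

*Step 3: the limit.* Let $B$ be a Brownian motion with $B_0=-\beta$. By the central limit theorem, jointly over finitely many $y$,
$$\frac{un(y)-S_{n(y)}-Q_{n(y)}-b-1}{\sqrt{vm}}\ \Rightarrow\ B_{s(y)}-y\,s(y).$$
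If the left side is positive, then $\tau\le n(y)$, so $\Delta_\tau\ge\Delta_{n(y)}$. Fix $x>0$, apply this to a finite set of rationals $y>x$, and let that set increase. By continuity of $B$,
$$\liminf_m\mathbb P\big[\sqrt{m/v}\;\Delta_\tau>x\big]\ge\mathbb P[\Lambda>x],\qquad \Lambda=\sup\{y>0:B_{s(y)}>y\,s(y)\}.$$

Define $\sigma$ as in Lemma A1(b). If $B_1>a$, then $\Lambda=B_1$. Otherwise no $y\ge a$ qualifies, while $y=a/\sqrt s<a$ qualifies exactly when $B_s>a\sqrt s$, so $\Lambda=a/\sqrt\sigma$. In both cases $\Lambda=B_\sigma/\sigma$. Integrating over $x$ and using Fatou's lemma and Lemma A1(b),
$$\liminf_m\sqrt{m/v}\;\mathbb E[\Delta_\tau]\ge\mathbb E[\Lambda]=\mathbb E[V(\xi-\beta)].\qquad\square$$

### A1.3 Monotone Prediction Rules

*Proof of Theorem 3.* We treat both bounds together, with $b=0$ for (4). By monotone convergence, assume $L<\infty$. By exchangeability, assume the data are $L+1$ fixed, distinguishable items in uniformly random order. The first item is $Z_0$.

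Let $\mathcal D_t$ be the set of the first $t$ items, so that $t$ corresponds to $n+1$. Put $\mathcal F_t=\sigma(\mathcal D_1,\ldots,\mathcal D_t)$ and $\mathcal G_t=\sigma(\mathcal D_t,\mathcal D_{t+1},\ldots)$. Given $\mathcal G_t$, the order within $\mathcal D_t$ is uniform. Define
$$\mathcal R_t=\{z\in\mathcal D_t:r(z;\mathcal D_t\setminus\{z\})=1\}.$$
Monotonicity gives $|\mathcal R_t|\le t\,\psi_r(t-1)$ and
$$\mathcal R_{t'}\cap\mathcal D_t\subseteq\mathcal R_t\qquad(t\le t').\tag{A2}$$
An error at sample size $t-1$ thus implies $Z_0\in\mathcal R_t$ and $|\mathcal R_t|\le ut-b$.

*Step 1: extracting a core.* We first find items that play the role of the non-atomic part in Section 3.3. Let $d$ be the largest $t\le L+1$ with $|\mathcal R_t|\ge ut-1$; note that $t=1$ qualifies. Since $\{d=t\}\in\mathcal G_t$, we may condition on $d$ and $\mathcal G_d$, leaving the order within $\mathcal D_d$ uniform. We do so for the rest of the proof.

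With the convention $\mathcal R_{L+2}=\emptyset$, maximality of $d$ gives $|\mathcal R_{d+1}|<ud$. By (A2), we can fix a set $\mathcal C$ such that
$$\mathcal R_{d+1}\cap\mathcal D_d\subseteq\mathcal C\subseteq\mathcal R_d,\qquad|\mathcal C|=\min\{|\mathcal R_d|,\lfloor ud\rfloor\}.$$
Then $p=|\mathcal C|/d$ lies in $[u-1/d,u]$. For $t\le d$, put
$$W_t=pt-|\mathcal C\cap\mathcal D_t|,\qquad\mathcal Q_t=\mathcal R_t\setminus\mathcal C,\qquad E_t=\{Z_0\in\mathcal Q_t,\ |\mathcal Q_t|\le W_t+1-b\}.$$

By (A2), an error at $t>d$ forces $Z_0\in\mathcal C$, an event of probability $p\le u$. For $t\le d$, (A2) gives $|\mathcal R_t|=|\mathcal C\cap\mathcal D_t|+|\mathcal Q_t|$, so an error with $Z_0\notin\mathcal C$ implies $E_t$. The excess over $u$ is therefore at most the probability that some monitored $E_t$ occurs.

For (5), set $m=\lceil b^{3/2}\rceil$. Since $E_t$ implies $W_t\ge b$, (F1) shows that times $t<m$ contribute at most $me^{-2b^2/m}=o(1/b)$. In both cases, it remains to bound $\mathbb P[\bigcup_{t=m}^dE_t]$ when $d\ge m\ge2$.

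*Step 2: reduction to a stopping problem.* Let $c_t=td/(d-t)\ge t$, with $c_d=\infty$. The process $W_t/t$ is a backward martingale for $(\mathcal G_t)$, so Doob's inequality gives
$$\mathbb E\Big[\max_{l\le t\le d}(W_t/t)^2\Big]\le\frac{4p(1-p)(d-l)}{l(d-1)}\le\frac2{c_l}.\tag{A3}$$

For $m\le l\le d$, let $\sigma_l$ be the first $t\in[l,l^2\wedge d]$ with $|\mathcal Q_t|\le W_t+1-b$, or $\infty$ if there is none. By (A2), any $E_t$ in this range implies $Z_0\in\mathcal Q_{\sigma_l}$. Both $\sigma_l$ and $\mathcal Q_{\sigma_l}$ are $\mathcal G_l$-measurable, and $Z_0$ is uniform on $\mathcal D_l$ given $\mathcal G_l$. Hence
$$\mathbb P\Big[\bigcup_{t=l}^{l^2\wedge d}E_t\Big]\le\mathbb E\Big[\frac{|\mathcal Q_{\sigma_l}\cap\mathcal D_l|}l;\ \sigma_l<\infty\Big].$$

Given $\mathcal G_t$, the count $|\mathcal Q_t\cap\mathcal D_l|$ is hypergeometric with mean $l|\mathcal Q_t|/t$. Let $\delta=l^{-1/4}$. By (F1) and $e^\delta-1\le\delta+\delta^2$, this count exceeds $(1+\delta)l|\mathcal Q_t|/t+3\delta^{-1}\log l$ with probability at most $l^{-3}$. Take a union bound over the at most $l^2$ values of $t$, and use (A3) to absorb the factor $1+\delta$. This yields
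$$\mathbb P\Big[\bigcup_{t=l}^{l^2\wedge d}E_t\Big]\le\mathbb E\Big[\frac{(W_{\sigma_l}-b)^+}{\sigma_l};\ \sigma_l<\infty\Big]+O(l^{-3/4}\log l).$$
By (A3), the right side is $O(l^{-1/2})$. The blocks $l=m^2,m^4,\ldots$ thus contribute $O(1/m)$ in total.

Now $\mathcal Q_t$ and $W_t$ are functions of $\mathcal D_t$, so $\tau=\sigma_m\wedge d$ is a stopping time for the *forward* filtration $(\mathcal F_t)$. We have shown
$$\mathbb P\Big[\bigcup_{t=m}^dE_t\Big]\le\mathbb E\Big[\frac{(W_\tau-b)^+}\tau\Big]+O(m^{-3/4}\log m).\tag{A4}$$

*Step 3: a change of clock.* For $t<d$, put $\mu_t=dW_t/(d-t)$, so that $W_t/t=\mu_t/c_t$. The fraction of core items in $\mathcal D_d\setminus\mathcal D_t$ is $\pi_t=p+\mu_t/d$. If $I_{t+1}$ indicates that the next item is in $\mathcal C$, then, for $t+1<d$,
$$\mu_{t+1}-\mu_t=\frac{d\,(\pi_t-I_{t+1})}{d-t-1},\qquad c_{t+1}-c_t=\frac{d^2}{(d-t)(d-t-1)}.$$
In particular, $\mu_t$ is a forward martingale with $\mu_0=0$.

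Let $t^*$ be the last $t$ with $c_t\le m^{7/5}$. By (A3), the event $\tau>t^*$ contributes $O(m^{-7/10})$ to the expectation in (A4). If $t^*<m$, this finishes the proof, because $m^{-7/10}$ is $o(m^{-1/2})$, and is $o(1/b)$ in case (5).

So assume $t^*\ge m$. For $t\le t^*$, we then have $d/(d-t)\le c_{t^*}/t^*\le m^{2/5}$, and hence $d-t\ge m^{3/5}$.

Let $\nu$ be the first $t$ with $|\pi_t-p|>m^{-1/10}$. By (A3), $\mathbb E[\mu_{t^*}^2]\le2m^{7/5}$, so Doob's inequality gives $\mathbb P[\nu\le t^*]\le2m^{-2/5}$. By Cauchy–Schwarz and (A3), this event also contributes $O(m^{-7/10})$. Write $\Omega=\{\tau\le t^*\wedge\nu\}$. Since $c_\tau\ge\tau$, (A4) becomes
$$\mathbb P\Big[\bigcup_{t=m}^dE_t\Big]\le\mathbb E\Big[\frac{(\mu_\tau-b)^+}{c_\tau};\Omega\Big]+O(m^{-7/10}).\tag{A5}$$

*Step 4: bounding the payoff.* Fix $\varepsilon>0$ and let $\bar v=(1+\varepsilon)v$. There is a finite $\lambda$ such that
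$$z\le(1+\varepsilon)\kappa\int_0^\lambda e^{\theta z-\theta^2/2}\,d\theta\qquad\text{for all }z.$$
Indeed, $\lambda=1$ works for $z\le0$ and for large $z$. On the remaining compact interval, use Lemma A1(a) and uniform convergence as $\lambda\to\infty$. With $\Theta=\lambda/\sqrt{\bar vm}$, rescaling gives
$$\frac{x^+}s\le(1+\varepsilon)\kappa\int_0^\Theta e^{\theta x-\theta^2s/2}\,d\theta\qquad(s\ge\bar vm).\tag{A6}$$

For $t<t^*\wedge\nu$, the increment $\mu_{t+1}-\mu_t$ is at most $m^{2/5}$ in absolute value. Its conditional variance is
$$\pi_t(1-\pi_t)\frac{d-t}{d-t-1}(c_{t+1}-c_t)=(v+o(1))(c_{t+1}-c_t),$$
uniformly in $t$ and $d$. Since $\Theta m^{2/5}\to0$, a second-order expansion shows that, for large $m$ and all $\theta\in[0,\Theta]$,
$$\mathbb E\big[e^{\theta(\mu_{t+1}-\mu_t)}\mid\mathcal F_t\big]\le e^{\theta^2\bar v(c_{t+1}-c_t)/2}.$$
Thus $e^{\theta\mu_t-\theta^2\bar vc_t/2}$, stopped at $t^*\wedge\nu$, is a supermartingale. Apply (A6) with $s=\bar vc_\tau$, followed by optional stopping. For $j\in\{0,m\}$ and any $\mathcal F_j$-measurable $\eta$, we obtain
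$$\mathbb E\Big[\frac{(\mu_\tau-\eta)^+}{c_\tau};\Omega\ \Big|\ \mathcal F_j\Big]\le(1+\varepsilon)\,\kappa\,\bar v\,G(\mu_j-\eta,\bar vc_j).\tag{A7}$$

To prove (5), take $j=0$ and $\eta=b$. Since $G(-b,0)=1/b$, the right side is $(1+\varepsilon)^2\kappa v/b$. The remainder in (A5) is $O(b^{-21/20})$, and $\varepsilon$ is arbitrary.

To prove (4), take $j=m$, $\xi_m=\mu_m/\sqrt{\bar vc_m}$ and $\eta=(\xi_m-a)^+\sqrt{\bar vc_m}$. Since $\mu_\tau^+/c_\tau\le\eta/c_m+(\mu_\tau-\eta)^+/c_\tau$, (A7) gives
$$\mathbb E\Big[\frac{\mu_\tau^+}{c_\tau};\Omega\Big]\le(1+\varepsilon)\sqrt{\frac{\bar v}{c_m}}\;\mathbb E[V(\xi_m)]\le(1+\varepsilon)^{3/2}\sqrt{\frac vm}\;\mathbb E[V(\xi_m)].$$
Here $\xi_m=W_m/\sqrt{\bar v\,m(d-m)/d}$, and
$$\operatorname{Var}(W_m)=(v+o(1))\frac{m(d-m)}d\ge(v+o(1))\,m^{3/5}.$$
By (F2), $\xi_m\Rightarrow\xi/\sqrt{1+\varepsilon}$ along every sequence of values of $(d,p)$ under consideration. The second moments are bounded, and $V$ is continuous with at most linear growth. So $\mathbb E[V(\xi_m)]\to\mathbb E[V(\xi/\sqrt{1+\varepsilon})]$, uniformly in $(d,p)$. Letting $\varepsilon\downarrow0$ and using Lemma A1(c) proves (4). □

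### A1.4 Monitoring Hypotheses about Label Frequencies

*Proof of Theorem 1.* (i) Assume $L<\infty$, and let $\rho$ be the last $n$ with $R_A(n)\le u(n+1)$, if there is one. An error at $n$ implies $n\le\rho$. It also implies $H_A(\rho)$, because counts only increase. The event $\{\rho=n\}$ is invariant under permutations of $Z_0,\ldots,Z_n$, so (2) gives $\mathbb P[H_A(n),\rho=n]\le u\,\mathbb P[\rho=n]$. Summing over $n$, and letting $L\to\infty$ if necessary, proves the upper bound.

For equality, sample independently from a law with one atom of mass $w<u$ and no other atoms. Then $\psi_A(n)\to w$, so an error occurs almost surely when $Y_0$ is that atom. Let $w\uparrow u$.

(ii) Combine (4), Proposition 1 with $b=0$, and Lemma A1(c).

(iii) There exist $i\notin A$ with $i+1\in A$, and $j\in A$ with $j+1\notin A$. For $s\in(0,1)$, the probabilities
$$f=\mathbb P[\mathrm{Bin}(i+1,s)\in A],\qquad g=\mathbb P[\mathrm{Bin}(j+1,s)\in A]$$
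lie in $(0,1)$. Fix $s$ so close to one that $g<u$.

Arrange $L+1$ items in uniformly random order, with a fraction tending to $w$ in classes of size $i+2$, and the rest in classes of size $j+2$. As $L\to\infty$, the counts of any two classes at time $n=\lfloor sL\rfloor$ become independent binomials. By Chebyshev's inequality, $\psi_A(n)\to wf+(1-w)g$ in probability. Also $\psi_A(L)\to w$, and
$$\mathbb P[H_A(n)\text{ or }H_A(L)]\to w+(1-w)g.$$
For $w\in(0,1)$, this limit strictly exceeds $q(w)=\max\{w,\,wf+(1-w)g\}$. Since $q(0)<u<q(1)$, we can take $w$ just below the smallest root of $q(w)=u$, so that $q(w)<u<w+(1-w)g$. Both tests then reject with probability tending to one. Hence $\operatorname{err}_{m,0}(A,u)\ge w+(1-w)g>u$ for every $m$.

Now suppose $A$ is finite and $0\notin A$. Sample independently from $J>1/u$ equally likely groups, where group $\ell$ is uniform on its own $K_\ell=K^{3^\ell}$ labels, and let $K\to\infty$. Condition on $Y_0$, and let $\ell$ be its group. Let $T$ be the first $n$ with $N_n(Y_0)=\min A$. Then $H_A(T)$ holds, and $T/K_\ell$ converges to a gamma distribution. Consider the contributions to the sum in (1) at time $T$:

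- Earlier groups contribute $O(\sum_{\ell'<\ell}K_{\ell'})=o(K_\ell)$, because $A$ is finite.
- Later groups contain no repeated label with probability tending to one, because $K_\ell^2/K_{\ell+1}\to0$. They then contribute nothing, because $0\notin A$.
- Group $\ell$ contributes at most its number of observations, which is $(1/J+o_{\mathbb P}(1))T$.

The maximum in (1) is bounded. Hence $T\ge m$ and $\psi_A(T)\le u$ with probability tending to one. □

*Proof of Theorem 2.* The upper bound is (5). For the lower bound, fix $\beta>0$ and let $m=\lceil b^2/(v\beta^2)\rceil$. By Proposition 1,
$$\operatorname{err}_{1,b}(A,u)\ge\operatorname{err}_{m,b}(A,u)\ge u+\big(\beta\,\mathbb E[V(\xi-\beta)]+o(1)\big)\frac vb.$$
Let $\beta\to\infty$ and apply Lemma A1(c). This lower bound and that of Theorem 1(ii) use only independent and identically distributed data. □

*Proof of Corollary 1.* By uniformity in $u$, the two worst-case errors are
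$$\alpha+(\gamma-c+o(1))\sqrt{\frac{\alpha(1-\alpha)}m}\qquad\text{and}\qquad\alpha+(\kappa-c+o(1))\frac{\alpha(1-\alpha)}b.\qquad\square$$
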